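# Certified Stopping from Untrusted Geometry in Stochastic Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a $b$-optimal action of a $d$-dimensional convex loss from values with unit Gaussian noise can require $\Omega(d^{5/2}/b^2)$ queries. We determine the cost of *stopping*: confirming that a proposed action is $O(b)$-optimal, with the help of a hint that may be false. For $[0,1]$-valued convex losses on any convex body, $\widetilde O(d^2b^{-2}\log(1/\delta))$ queries suffice at error probability $\delta$ with either of two hints, both of which exist for every loss.

The first hint describes the near-optimal set up to a constant dilation. It is checked by an adaptive experiment, and nonadaptive tests need exponentially many queries in the worst case. The second is an ellipsoid described by $\widetilde O(d^2)$ bits, and it is checked nonadaptively. On the ball, for $b\lesssim1/d$, the rate is optimal up to logarithms even if the hint describes the entire loss. With no hint, confirming an action can cost $\widetilde\Omega(d^{5/2}/b^2)$.

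As a consequence, any method that learns the near-optimal sets of a special class at the linear-bandit cost can be made minimax-safe on all convex losses, for an additive $\widetilde O(d\sqrt T)$ regret. We also determine, up to logarithms and in a stated range, the optimal tradeoff between regret under a correct prediction and worst-case regret.

## 1 Introduction

Fix a convex body $C\subset\mathbb R^d$ with $d\ge2$. A *loss* is a continuous convex function $F:C\to[0,1]$. Write

$$F^\star=\min_CF,\qquad S_b(F)=\{x\in C:F(x)\le F^\star+b\}.$$

A query at $x\in C$ returns $F(x)$ plus independent standard Gaussian noise, and incurs regret $F(x)-F^\star$. Let $R_T$ be the total regret of $T$ queries, and let $\mathfrak R_C(T)$ be the minimax value of $\mathbb ER_T$ over all losses.

Xu (2026) analyzes this problem through experiments that stop when the posterior Bayes risk drops below the current scale $b$. That paper asks whether the resulting stopped complexity is always $\widetilde O(d)$. This corresponds to $d^2/b^2$ queries and $d^2/b$ regret per scale, as for linear losses. Rajaraman and Han (2026) rule this out: on the ball, small errors require $\Omega(d^{5/2}/b^2)$ queries and long horizons require $\Omega(d^{4/3}\sqrt T)$ regret.

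**What stopping requires.** A stopped experiment must find a good action, and it must know that it has done so. The second task is free when the prior is trusted. Without that trust it is delicate, as the dimple family of Bakhtiari et al. (2025) shows. A loss may look like a quadratic and yet contain a thin valley of depth $b$ that changes typical values by only $b/d$.

We isolate the second task. A verifier receives an action and a hint. It must reject suboptimal actions whatever the hint says, and it must accept when the hint is correct. We show that the rate proposed by Xu, which fails for finding an action, is the right rate for this task:

$$\boxed{\text{cost of certified stopping}=\widetilde\Theta(d^2/b^2)\text{ queries}.}\tag{1}$$

The upper bound holds on every body and at every scale. The lower bound holds on the ball for $b\lesssim1/d$.

**Adaptive continuation for every loss.** Xu's analysis retains one random point of a sublevel set. Our first hint is the set itself, known only up to a constant dilation. Such a hint leaves the loss undetermined at order $b$, far above the signal $b/d$ of a valley, so the valley cannot be found by comparing values. It has to be amplified.

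Xu does this for the dimple family, using its explicit formula, and gains a factor $d$ from adaptivity. We give one amplification experiment that works for every convex loss on every body. For this task the gain from adaptivity is exponential.

**Short certificates.** A sublevel set may have no short description. Our second result shows that one suitably chosen ellipsoid also certifies near-optimality at the rate (1). Thus every convex loss has a polynomial-length proof of near-optimality. In the worst case, checking it takes $\widetilde\Omega(\sqrt d)$ times fewer queries than finding a solution.

**Regret.** With a correct hint, the adaptive experiment has regret only $\widetilde O(d^2/b)$. It can therefore audit a specialized algorithm or a predicted loss at every scale, for a total cost of $\widetilde O(d\sqrt T)$. This is of lower order than the minimax regret on the ball at long horizons.

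**Relation to prior work.** Without a hint, one can verify an action by solving the problem again. The regret of doing so is $\widetilde O(d^{3/2}\sqrt T)$ (Fokkema et al., 2024; Bakhtiari et al., 2026), and the exponent has been lowered to about $1.409$ on the ball (arXiv:2612.49284).

The closest earlier tools are the exploration measures of Bubeck and Eldan (2016) and Lattimore (2020). They separate an exactly known convex function, in mean square, from convex functions with a lower minimum. On the dimple family that separation is of order $b/d$, so the resulting test needs the reference values to this precision. Our $d^2$ lower bound is the known dimple calculation; see also the high-probability lower bounds of He and Zhang (2026).

Certificates have been studied for first-order convex optimization (Nemirovski et al., 2010) and for Lipschitz global optimization (Bachoc et al., 2021). Untrusted help in learning is studied by Goldwasser et al. (2021). Tradeoffs between a favored model and the worst case appear in Lattimore (2015) and Marinov and Zimmert (2021).

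Several techniques are borrowed.

- The adaptive experiment uses the entropic barrier (Bubeck and Eldan, 2015) with an increasing learning rate, a device of Bubeck et al. (2021) and Agarwal et al. (2017). Its exploration relies on the Gaussian comparison theorem of Bizeul and Klartag (2025).
- The ellipsoid is a Gaussian variational approximation (Challis and Barber, 2013) for the convex extension of Fokkema et al. (2024).
- Gaussian gradient and Hessian moments were used for this problem by Lattimore and György (2023). Interpolating the noise operator to isolate low degrees is familiar from property testing (De et al., 2019).

Section 2 states the results and Section 3 discusses them. The appendices contain the proofs.

## 2 Verifiers and regret

A *verifier* is given $C$, parameters $b,\delta\in(0,1/2)$, and a hint that designates an action $z\in C$. It makes queries and then accepts or rejects. It is *sound* if, for every loss and every hint,

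$$F(z)>F^\star+5b\quad\Longrightarrow\quad\mathbb P(\text{accept})\le\delta .$$

It is *nonadaptive* if all queries are chosen before any observation. The notation $\widetilde O$ hides logarithms of all parameters except $1/\delta$. The notation $\lesssim$ hides universal constants, and $c>0$ is a small universal constant.

For $K\ge1$, a $(K,b)$-*outline* of $F$ is a convex body $S$ together with a point $z\in S$ such that

$$S\subseteq S_b(F),\qquad S_{2b}(F)\subseteq z+K(S-z).\tag{2}$$

By convexity, $S_b(F)$ together with any minimizer is a $(2,b)$-outline.

**Theorem 2.1 (Verification from an outline).** *For every $C$ and $K$ there is a sound adaptive verifier that takes a pair $(z,S)$ and makes at most*

$$n=\widetilde O\big(K^2d^2b^{-2}\log(1/\delta)\big)$$

*queries. If $(z,S)$ is a $(K,b)$-outline of $F$, it accepts with probability at least $1-\delta$ and has expected regret $O(nb)$.*

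**Theorem 2.2 (Ellipsoid certificates).** *For every $C$ there is a sound nonadaptive verifier that takes a vector and a $d\times d$ matrix and makes $\widetilde O(d^2b^{-2}\log(1/\delta))$ queries. Every loss has such a hint that is accepted with probability at least $1-\delta$. In John coordinates for $C$, this hint can be written with $O(d^2\log(d/b))$ bits.*

The next theorem shows that the rate, the adaptivity in Theorem 2.1, and the hint are all needed.

**Theorem 2.3 (Lower bounds).** *Let $d$ be sufficiently large.*

*(a) Let $C$ be the unit ball, $b\le c/d$ and $\delta\le1/4$. There is a loss $F_0$ such that, for any hint, a sound verifier that accepts under $F_0$ with probability at least $1-\delta$ makes at least $cd^2b^{-2}\log(1/\delta)$ queries in expectation.*

*(b) Let $C$ be the unit ball, $b<1/20$ and $\delta=1/3$. A sound nonadaptive verifier that accepts every $(12,b)$-outline with probability at least $2/3$ needs $e^{d/32}/3$ queries, even without noise.*

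*(c) Let $C=\{(y,s)\in\mathbb R^{d+1}:|y|\le s\le1\}$, $b\le cd^{-1/4}$ and $\delta=1/3$. Suppose a sound verifier is given only $z=0$, and accepts with probability at least $2/3$ whenever $0$ minimizes the loss. Then it needs $\widetilde\Omega(d^{5/2}/b^2)$ queries in the worst case.*

Call a class $\mathcal F$ of losses $(K,\Gamma)$-*outlinable* if, for each $b$, some experiment with at most $\Gamma/b^2$ queries has the following property. Under every $F\in\mathcal F$, its expected regret is at most $\Gamma/b$, and it returns a $(K,b)$-outline with probability at least $3/4$. Nothing is assumed about its behavior on other losses.

**Theorem 2.4 (Safe specialization).** *Let $\mathcal F_1,\dots,\mathcal F_M$ be $(K,\Gamma)$-outlinable classes on $C$, and put $D=M(\Gamma+K^2d^2)$. For every $T$, a single policy satisfies*

$$\mathbb E_FR_T\le\widetilde O(\sqrt{DT})\quad\text{on }\textstyle\bigcup_i\mathcal F_i,\qquad \mathbb E_FR_T\le\mathfrak R_C(T)+\widetilde O(\sqrt{DT})\quad\text{for every loss}.$$

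**Theorem 2.5 (The price of distrusting a prediction).** *Let $H$ be a known loss on $C$ with minimizer $x_H$, and let $1\le B\le T$. One policy satisfies both*

$$\mathbb E_FR_T\le\widetilde O(d^2T/B)+T\{F(x_H)-F^\star\}\quad\text{if }\|F-H\|_\infty\le B/(40T),$$

$$\mathbb E_FR_T\le\mathfrak R_C(T)+B+\widetilde O(d^2T/B)\quad\text{for every loss}.$$

*Conversely, let $C$ be the unit ball and $\sqrt{dT}\le B\le cT/d$. There is a loss $H$ such that every policy with worst-case expected regret at most $B$ has $\mathbb E_HR_T\ge cd^2T/B$.*

**Proof ideas.** The adaptive verifier runs exponential weights on a dilate of $S$, but multiplies the accumulated tilt by $1+\alpha$ at every step. Evidence for a better action $\theta$ then grows geometrically, even if $\theta$ is far outside the region being explored. If the outline is correct, the growth of the loss outside $S$ overcomes this instability and the tilt stays bounded. So a bounded trajectory with no low observations is a certificate. For a very distant $\theta$, noise can exceed the initial evidence. A random initial tilt dominates that noise and points toward $\theta$ about half the time.

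For the ellipsoid, a Gaussian with zero mean gradient and isotropic mean Hessian certifies its center. These are $d+d^2$ conditions, but they say that a single quadratic polynomial vanishes. We evaluate that polynomial at a few random points.

**Scope.** These results do not close the minimax gap for finding an action. They concern queries and regret, and we claim no bound on running time. We have not optimized logarithms or shown that the factor $K^2$ is necessary.

## 3 Consequences and the remaining question

For constant $\delta$, large $d$ and $b\le c/d$, the worst-case costs over bodies are as follows.

| hint | nonadaptive queries | adaptive queries |
|---|---|---|
| the action alone | $\widetilde\Omega(d^{5/2}/b^2)$ | $\widetilde\Omega(d^{5/2}/b^2)$ |
| a $(12,b)$-outline | $e^{\Omega(d)}$ | $\widetilde\Theta(d^2/b^2)$ |
| the ellipsoid | $\widetilde\Theta(d^2/b^2)$ | $\widetilde\Theta(d^2/b^2)$ |
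| the entire loss | $\widetilde\Theta(d^2/b^2)$ | $\widetilde\Theta(d^2/b^2)$ |

Thus being told an optimal action does not remove the $d^{5/2}$ obstruction, while a rough description of the set around it does.

For an example of Theorem 2.4, take the quadratics with bounded condition number in Xu (2026, Proposition A.10). The routine given there comes within $\sqrt b$ of the minimizer, with probability $3/4$, using $O(d^2/b)$ queries and regret. The part of $C$ within distance $\sqrt b$ of its output is then an outline with bounded $K$. So one policy has regret $\widetilde O(d\sqrt T)$ on that class and is within $\widetilde O(d\sqrt T)$ of minimax on all losses.

Theorem 2.5 identifies the tradeoff for predictions on the ball. Suppose $B\le cT/d$, and $B$ exceeds both $\mathfrak R_C(T)$ and a sufficiently large polylogarithmic multiple of $d\sqrt T$. Under a worst-case guarantee of order $B$, the optimal regret for a correct prediction is then $\widetilde\Theta(d^2T/B)$ for the hardest $H$.

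The main question left open is the length of a certificate. Can $d^{2-\Omega(1)}$ bits support verification at the rate (1) for every loss?

## A Verification from an outline

Throughout, $G$ and its variants are independent standard Gaussian vectors.

### A.1 Geometry

Translate the origin to the midpoint of $z$ and the centroid $\bar s$ of $S$. Then $z=-\bar s$, the origin is interior to $S$, and $\frac12(S-\bar s)\subseteq S$. Let $\|\cdot\|_S$ be the gauge of $S$.

**Lemma A.1.** *If $(z,S)$ is a $(K,b)$-outline, then for all $x\in C$,*

$$F(x)-F^\star\ge b\{\|x\|_S/(2K)-1\}.\tag{3}$$

*In particular $C\subseteq(4K/b)S$.*

*Proof.* We have $z+K(S-z)=KS+(K-1)\bar s\subseteq(2K-1)S$. If $\|x\|_S>2K$, the point $2Kx/\|x\|_S$ therefore has loss above $F^\star+2b$, whereas $F(0)\le F^\star+b$. Convexity along the ray gives (3). For other $x$ the claim is trivial. □

The verifier rejects immediately unless $z\in S\subseteq C\subseteq(4K/b)S$. Put

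$$K_1=32K,\qquad P=K_1S,\qquad L=c_1\log^2(2Kd/b),$$

where $c_1$ is a large universal constant. Call a term *negligible* if it is at most $(KdL/b)^{O(1)}e^{-L/2}$. For large $c_1$, any fixed number of such terms sum to less than $b/100$.

Let $\pi_w$ have density proportional to $e^{\langle w,x\rangle}$ on $P$, with mean $\mu_w$ and covariance $\Sigma_w$. Define

$$\Psi(w)=\log\int e^{\langle w,x\rangle}\pi_0(dx),\qquad h(w)=\max_{x\in P}\langle w,x\rangle,\qquad\|v\|_w^2=v^\top\Sigma_wv .$$

We use three published facts.

- If $U$ is isotropic and log-concave, every gauge satisfies $\mathbb E\|G\|\lesssim\log(2d)\,\mathbb E\|U\|$ (Bizeul and Klartag, 2025, Theorem 1.5, with Klartag, 2023).
- If the uniform law on a convex body is isotropic, the body lies in the centered ball of radius $d+1$ (Kannan et al., 1995).
- Such a body has Gaussian width $O(d\log^2(2d))$ (Milman, 2015).

**Lemma A.2.** *For every $w$:*

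1. *$\max\{\Psi(w),h(w)-d\}\le\langle w,\mu_w\rangle\le h(w)\le2\Psi(w)+3d$. In particular $\Psi\ge-3d/2$.*
2. *$\|w\|_w\lesssim d$. If $\|v\|_w\le c$, then $\Psi(w+v)\le\Psi(w)+\langle\mu_w,v\rangle+O(\|v\|_w^2)$.*
3. *$|\Sigma_0^{-1/2}x|\le2(d+1)$ on $P$, and $\mathbb Eh(\Sigma_0^{-1/2}G)\lesssim d\log^2(2d)$.*
4. *$\mu_w+\Sigma_w^{1/2}G/L\in P$ with probability at least $1-e^{-L}$.*

*Proof.* Convexity and $\Psi(0)=0$ give $\Psi(w)\le\langle w,\mu_w\rangle$. Let $x_w$ attain $h(w)$. Dilating about $x_w$ shows that $t^d\int_Pe^{t\langle w,x-x_w\rangle}dx$ is nondecreasing in $t$. Differentiation at $t=1$ gives $\langle w,\mu_w\rangle\ge h(w)-d$. The set $\frac12x_w+\frac14(P-\mu_0)$ lies in $P$, has relative volume $4^{-d}$, and has centroid $x_w/2$. Jensen's inequality gives $\Psi(w)\ge h(w)/2-d\log4$. This proves part 1.

Under $\pi_w$, the variable $h(w)-\langle w,x\rangle$ is nonnegative and log-concave, with mean at most $d$. Its variance is therefore $O(d^2)$. The second claim in part 2 is the subexponential moment bound for one-dimensional log-concave laws. Part 3 follows from the last two published facts and $0\in P$.

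For part 4, apply the first fact to the gauge of $\Sigma_w^{-1/2}(P-\mu_w)$. It gives $\mathbb E\|G\|\lesssim\log(2d)$. Any gauge is Lipschitz with constant $\sqrt{2\pi}\,\mathbb E\|G\|$, because it dominates the positive part of each supporting functional. Gaussian concentration finishes the proof. □

We also need a projection. The conjugate $\Psi^*$ is smooth on the interior of $P$ and diverges at its boundary. Given $\tilde w$, let $x^+$ minimize $\Psi^*(x)-\langle\tilde w,x\rangle$ over $C$, and put $\Pi(\tilde w)=\nabla\Psi^*(x^+)$. Then $w=\Pi(\tilde w)$ has $\mu_w=x^+\in C$. First-order optimality gives $\langle w-\tilde w,\theta-x^+\rangle\ge0$ for all $\theta\in C$, including points outside $P$. With convexity of $\Psi$, this yields

$$\langle w,\theta\rangle-\Psi(w)\ge\langle\tilde w,\theta\rangle-\Psi(\tilde w),\qquad\theta\in C.\tag{4}$$

### A.2 The experiment

Set

$$\tau=\frac b{10dL},\qquad\eta=\frac b{K^2dL^9},\qquad\alpha=\eta\tau,\qquad N=\lceil L/\alpha\rceil,\qquad\lambda_t=\alpha(1+\alpha)^{-t}.$$

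Then $N=\widetilde O(K^2d^2/b^2)$ and $\sum_{t\le N}\lambda_t^2\le\alpha$. Also $1-\sum_{t\le N}\lambda_t=(1+\alpha)^{-N}$ is negligible.

A *trial* first draws $\xi=L^{-2}\Sigma_0^{-1/2}G_0$. It aborts if $h(\xi)>d$, and otherwise sets $w_1=\Pi(\xi)$. For $t=1,\dots,N$, write $\mu_t,\Sigma_t$ for the mean and covariance of $\pi_{w_t}$, and do the following.

1. Put
$$A_t=\frac{(\Sigma_t+\Sigma_0)^{1/2}}{4K_1L},\qquad Y_t=\frac{\mu_t}{2K_1}+A_tG_t,\qquad X_t=\frac{\mu_t+Y_t}2 .$$
2. Obtain observations $O_t,O_t',O_t''$ at $X_t,Y_t,z$. A point outside $C$ is not queried and is assigned the observation $0$.
3. Put $\hat g_t=2O_tA_t^{-1}G_t$. Replace it by zero unless $|O_t|\le L$, $|G_t|\le L\sqrt d$ and $|\langle A_t^{-1}\mu_t,G_t\rangle|\le L|A_t^{-1}\mu_t|$.
4. Put $w_{t+1}=\Pi((1+\alpha)w_t-\eta\hat g_t)$. Abort if $\Psi(w_{t+1})>dL$.

The trial *passes* if it does not abort and

$$W:=\sum_t\lambda_t(O_t''+O_t'-2O_t)\le3b .$$

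Below, sums run over executed steps, and $\mathbb E_t$ conditions on the past before step $t$. By (4) with $\theta=0$, we have $\Psi(w_1)\le d$. So every executed step starts with $\Psi(w_t)\le dL$.

The definition of $A_t$ and Lemma A.2(3) give

$$|A_t^{-1}x|\lesssim KL|\Sigma_0^{-1/2}x|,\qquad\mathbb E_t\langle\hat g_t,x\rangle^2\le8|A_t^{-1}x|^2,\tag{5}$$

$$|A_t^{-1}\mu_t|\lesssim KdL,\qquad\|\hat g_t\|_{w_t}\lesssim K\sqrt dL^3,\qquad|\langle\hat g_t,\mu_t\rangle|\lesssim KdL^3.\tag{6}$$

Moreover, $K_1Y_t$ is distributed as the average of $\mu_t+\Sigma_t^{1/2}G'/(2L)$ and $\Sigma_0^{1/2}G''/(2L)$. Lemma A.2(4) and $\frac12(P-\mu_0)\subseteq P$ imply

$$\mathbb P_t(Y_t\notin S)\le2e^{-L}.\tag{7}$$

On $\{Y_t\in S\}$, both $Y_t$ and $X_t$ lie in $C$.

### A.3 Two inequalities for arbitrary losses

Let $\bar F$ equal $F$ on $C$ and zero elsewhere. Put $a_t=\mathbb E_t[2\bar F(X_t)-\bar F(Y_t)]$.

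**Lemma A.3 (Tangent inequality).** *For every $\theta\in C$, up to a negligible error,*

$$\langle\mathbb E_t\hat g_t,\mu_t-\theta\rangle\ge a_t-F(\theta).$$

*Proof.* Put $v=A_t^{-1}(\theta-\mu_t)$. Since $C\subseteq(4K/b)S$, we have $|v|\lesssim KdL/b$. Define

$$\phi(u)=\mathbb E_t\bar F\big(X_t+u(\theta-\mu_t)/2\big).$$

Differentiating the Gaussian density gives $\phi'(0)=\mathbb E_t[\bar F(X_t)\langle v,G_t\rangle]$ and $|\phi''|\le|v|^2$. For $u\in[0,1]$, the argument of $\bar F$ is $(1-u)X_t+u(\theta+Y_t)/2$. Convexity on the event $\{Y_t\in S\}$ and (7) give

$$\phi(u)\le(1-u)\phi(0)+\tfrac u2\{F(\theta)+\mathbb E_t\bar F(Y_t)\}+2e^{-L}.$$

Taking $u=e^{-L/2}$ shows that $2\phi'(0)\le F(\theta)-a_t$, up to a negligible error.

Without truncation, $2\phi'(0)$ is the mean of $\langle\hat g_t,\theta-\mu_t\rangle$. Truncation occurs with probability $O(e^{-L})$. By Cauchy–Schwarz it changes this mean by $O(|v|e^{-L/2})$, which is negligible. □

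**Lemma A.4 (Amplification).** *For $\theta\in C$, put $V_t=\langle w_t,\theta\rangle-\Psi(w_t)$. At every executed step,*

$$V_{t+1}\ge(1+\alpha)V_t+\eta\langle\hat g_t,\mu_t-\theta\rangle-\eta b,\tag{8}$$

$$\Psi(w_{t+1})\le\Psi(w_t)-\eta\langle\hat g_t,\mu_t\rangle+\eta b.\tag{9}$$

*Proof.* The increment $v=\alpha w_t-\eta\hat g_t$ satisfies

$$\|v\|_{w_t}^2\lesssim\eta^2K^2dL^6=\eta b/L^3.$$

Lemma A.2(2) and (4) therefore give

$$V_{t+1}\ge V_t+\alpha\langle w_t,\theta-\mu_t\rangle+\eta\langle\hat g_t,\mu_t-\theta\rangle-\eta b/2 .$$

By Lemma A.2(1),

$$\langle w_t,\theta-\mu_t\rangle=V_t+\Psi(w_t)-\langle w_t,\mu_t\rangle\ge V_t-2dL.$$

Since $\alpha dL=\eta b/10$, this proves (8). For (9), take $\theta=0$ in the inequality for $V_{t+1}$ and use $\langle w_t,\mu_t\rangle\le3dL$. □

### A.4 Proof of Theorem 2.1

The $t$-th bracket in $W$ has conditional mean $F(z)-a_t$ and bounded conditional variance. Hence

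$$W=\sum_t\lambda_t\{F(z)-a_t\}+M_0,\qquad\mathbb EM_0^2\lesssim\alpha.\tag{10}$$

In particular $|M_0|\le b/10$ with probability at least $0.99$.

**Soundness of a trial.** Let $\theta$ minimize $F$, and suppose $F(z)>F^\star+5b$. If the trial does not abort, unrolling (8) gives

$$\sum_t\lambda_t\{\langle\hat g_t,\mu_t-\theta\rangle-b\}\le\tau(1+\alpha)^{-N}V_{N+1}-\tau V_1.\tag{11}$$

Lemma A.2(1) and $C\subseteq(4K/b)S$ give $V_{N+1}\lesssim dL/b$. So the first term on the right is at most negligible. By (4), $\tau V_1\ge\tau\langle\xi,\theta\rangle-b/10$.

Define

$$M_1=\sum_t\lambda_t\langle\hat g_t-\mathbb E_t\hat g_t,\mu_t\rangle,\qquad M_2=\sum_t\lambda_t\langle\hat g_t-\mathbb E_t\hat g_t,\theta\rangle,$$

and put $\sigma=b|\Sigma_0^{-1/2}\theta|/(10dL^3)$. Then $\tau\langle\xi,\theta\rangle\sim N(0,\sigma^2)$, while (5) and (6) give

$$\mathbb EM_1^2\lesssim b^2/L^8,\qquad\mathbb EM_2^2\lesssim\sigma^2/L^2 .$$

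The event $\tau\langle\xi,\theta\rangle\ge\sigma/50$ has probability at least $0.49$. By Chebyshev's inequality and a union bound, with probability at least $0.46$ we have simultaneously

$$\tau\langle\xi,\theta\rangle\ge\sigma/50\ge|M_2|,\qquad|M_1|\le b/10,\qquad|M_0|\le b/10 .$$

On this event, either the trial aborts, or (11) and Lemma A.3 give $\sum_t\lambda_t(a_t-F^\star)\le1.3b$. In the latter case (10) gives $W\ge F(z)-F^\star-1.5b>3b$. The trial therefore passes with probability at most $0.54$.

**Completeness of a trial.** Suppose $(z,S)$ is an outline. Lemma A.1 shows that the initial check succeeds. Put

$$\Delta_t=\mathbb E_t\bar F(X_t)-F^\star,\qquad\bar x_t=\mathbb E_tX_t=\tfrac12\{1+1/(2K_1)\}\mu_t\in C .$$

Pair $G_t$ with $-G_t$, and use convexity and (7). Up to negligible errors, this gives

$$\Delta_t\ge F(\bar x_t)-F^\star\ge0,\qquad\mathbb E_t\bar F(Y_t)\le F^\star+b.$$

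Since $0,z\in S$, it follows that $F(z)-a_t\le2.1b$. Lemma A.3 with $\theta=0$ also gives

$$\langle\mathbb E_t\hat g_t,\mu_t\rangle\ge2\Delta_t-2.1b\ge-3b.\tag{12}$$

By (10), $W\le3b$ with probability at least $0.99$. It remains to control aborts.

Suppose $\Psi(w_t)\ge d$. Lemma A.2(1) shows that $\|\mu_t\|_P\ge\langle w_t,\mu_t\rangle/h(w_t)\ge1/2$. Hence $\|\bar x_t\|_S\ge8K$, and (3) gives $F(\bar x_t)-F^\star\ge3b$. The left side of (12) is then at least $3b$.

Let $\mathcal E_t=e^{\Psi(w_t)/d}$ and $\zeta_t=\eta(b-\langle\hat g_t,\mu_t\rangle)/d$. By (9), $\mathcal E_{t+1}\le\mathcal E_te^{\zeta_t}$. By (6), $\zeta_t^2\le\eta b/d\le1$. Thus

$$\mathbb E_te^{\zeta_t}\le1+\frac\eta d\{2b-\langle\mathbb E_t\hat g_t,\mu_t\rangle\}.$$

The right side is at most $1$ when $\Psi(w_t)\ge d$, and at most $1+5\eta b/d$ otherwise. In both cases

$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t+14\eta b/d .$$

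We have $\mathcal E_1\le e$ and $N\eta b/d\le20L^2$. Optional stopping bounds the probability of an abort in step 4 by $(e+280L^2)e^{-L}\le0.01$. Lemma A.2(3) and Markov's inequality bound the probability of the initial abort by $0.01$. The trial passes with probability at least $0.97$.

**Regret and repetition.** Sum (9), take expectations, and use (12) together with $\Psi(w_1)\le d$ and $\Psi\ge-3d/2$. This gives

$$2\,\mathbb E\sum_t\Delta_t\le4Nb+3d/\eta\lesssim Nb .$$

Up to negligible errors, $\Delta_t$ is the expected regret at $X_t$, and the other two queries have expected regret at most $b$. Finally, run $O(\log(1/\delta))$ independent trials and accept if at least three quarters pass. □

## B Ellipsoid certificates

Use John coordinates, so that $C$ contains the unit ball and lies in the ball of radius $d$. In this appendix put

$$\tau=\frac b{6d},\qquad\kappa=\frac{cb}{d^3},\qquad L=\lceil c_1\log(2d/b)\rceil .$$

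**Extension.** Define

$$p(x)=\max\{1,\|x\|_C/(1-\kappa)\},\qquad f(x)=p(x)F(x/p(x))+(p(x)-1)/\kappa .$$

The function $tF(x/t)+(t-1)/\kappa$ is jointly convex on $\{t\ge p(x)\}$. It is nondecreasing in $t$, because subgradients at $y\in(1-\kappa)C$ satisfy $\langle\partial F(y),y\rangle\le1/\kappa$. Its minimum over $t$ is $f(x)$, so $f$ is convex on $\mathbb R^d$.

Since $0\le f(x)\le1+4|x|/\kappa$, the function $f$ is $4/\kappa$-Lipschitz. It equals $F$ on $(1-\kappa)C$, and $f(x)\ge F(x/p(x))$ everywhere.

A hint is a pair $(\mu,A)$, designating $z=\mu/p(\mu)$. Write $X=\mu+AG$ and $\phi(u)=f(\mu+Au)$. The verifier first checks, without queries, that $\mathbb Ep(X)^2\le5$. This implies $\mathbb E|X|^2\le5d^2$. Define

$$g=\mathbb E\nabla\phi(G),\qquad\mathsf H=\mathbb E[\nabla\phi(G)G^\top],\qquad\mathcal D^2=L^2|g|^2+\tfrac12\|\mathsf H-\tau I\|_{\mathrm F}^2 .$$

By Gaussian integration by parts, $\mathsf H$ is symmetric. The first two Hermite components of $\phi$ are

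$$\phi_1(u)=\langle g,u\rangle,\qquad\phi_2(u)=\tfrac12(u^\top\mathsf Hu-\operatorname{tr}\mathsf H).$$

Hence $\mathcal D^2=\mathbb EQ(G)^2$ for the quadratic polynomial

$$Q(u)=L\phi_1(u)+\phi_2(u)-\tfrac\tau2(|u|^2-d).$$

**Lemma B.1 (Existence).** *Every loss has a hint with $O(d^2\log(d/b))$ bits that passes the first check and has $\mathcal D\le10^{-4}\tau$.*

*Proof.* Minimize $\mathbb Ef(\mu+AG)-\tau\log|\det A|$. A minimizer exists because $f$ grows linearly. Stationarity gives $g=0$ and $\mathsf H=\tau I$, so $\mathcal D=0$.

Averaging tangent planes gives $\mathbb Ef(X)\le\min f+\tau d\le2$. Thus $\mathbb E(p(X)-1)\le2\kappa$ and $\mathbb E|X|\le2d$. Equivalence of Gaussian moments gives $\mathbb E(p(X)-1)^3\lesssim d^3$. By Cauchy–Schwarz and the choice of $\kappa$, $\mathbb E(p(X)-1)^2\le1$. Hence $\mathbb Ep(X)^2\le4$.

All entries of $\mu$ and $A$ are $O(d)$. Changing them by $(\Delta\mu,\Delta A)$ changes $\mathcal D$ by at most $(4L/\kappa)(|\Delta\mu|+\|\Delta A\|_{\mathrm F})$. It changes the $L^2$ norm of $p(X)$ by at most $2(|\Delta\mu|+\|\Delta A\|_{\mathrm F})$. Rounding to inverse-polynomial precision therefore suffices. □

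**Lemma B.2 (Validity).** *If the first check passes and $\mathcal D^2<\tau^2/8$, then $F(z)\le F^\star+b$.*

*Proof.* We have $\mathsf H\succeq\tau I/2$ and $\operatorname{tr}\mathsf H\le3\tau d/2$. Since $\mathsf H=A^\top\mathbb E[\nabla f(X)G^\top]$, the matrix $A$ is invertible. Put $v=\mathsf H^{-1}g$, so that $|v|\le1/L$. The weight $\omega=1-\langle v,G\rangle$ has mean one and satisfies

$$\mathbb E[\omega\nabla\phi(G)]=g-\mathsf Hv=0 .$$

Hence $\mathbb E[\omega\nabla f(X)]=0$.

Let $\theta$ be $1-\kappa$ times a minimizer of $F$, so that $f(\theta)\le F^\star+\kappa$. Define

$$\mathcal B_y=f(y)-f(X)-\langle\nabla f(X),y-X\rangle\ge0 .$$

The two properties of $\omega$ give

$$f(\mu)-f(\theta)=\mathbb E[\omega(\mathcal B_\mu-\mathcal B_\theta)].$$

Jensen's inequality gives $\mathbb E\mathcal B_\mu\le\operatorname{tr}\mathsf H$. So the event $0\le\omega\le2$ contributes at most $2\operatorname{tr}\mathsf H\le b/2$.

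The complementary event has probability at most $2e^{-L^2/2}$. The $L^4$ norms of $\mathcal B_\mu$ and $\mathcal B_\theta$ are $O(d/\kappa)$, so by Hölder's inequality that event contributes at most $b/4$. Thus $F(z)\le f(\mu)\le F^\star+\kappa+3b/4$. □

*Proof of Theorem 2.2.* By the two lemmas, it suffices to distinguish $\mathcal D\le10^{-4}\tau$ from $\mathcal D^2\ge\tau^2/8$.

Markov's inequality for polynomials bounds $|Lq'(0)+q''(0)/2|$ by $O(L^4)\max_{[-1/2,1/2]}|q|$ when $\deg q\le L$. By Hahn–Banach, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation $\|\nu\|\lesssim L^4$, such that

$$\int\rho\,d\nu=L,\qquad\int\rho^2d\nu=1,\qquad\int\rho^kd\nu=0\quad(k=0,3,4,\dots,L).$$

Mehler's formula states that $\mathbb E\phi(\rho u+\sqrt{1-\rho^2}G)=\sum_k\rho^k\phi_k(u)$. Therefore, for standard Gaussian $u$,

$$\int\mathbb E_G\,\phi(\rho u+\sqrt{1-\rho^2}G)\,\nu(d\rho)-\tfrac\tau2(|u|^2-d)\tag{13}$$

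equals $Q(u)$ up to an $L^2$ error of $O(\|\nu\|2^{-L}d/\kappa)\le10^{-4}\tau$.

A trial draws $u$ and estimates (13). The contribution of $(p-1)/\kappa$ is known exactly. To sample the remaining part, draw $\rho$ from $|\nu|/\|\nu\|$, put $x=\mu+A(\rho u+\sqrt{1-\rho^2}G)$, and query $x/p(x)$. Multiply the observation by $p(x)\|\nu\|$ and by the sign of $\nu$ at $\rho$.

Unconditionally $x$ has the law of $X$, so this sample has second moment at most $10\|\nu\|^2$. Averaging $O(\|\nu\|^2/\tau^2)$ samples gives $\hat Q$ with $\mathbb E(\hat Q-Q(u))^2\le10^{-6}\tau^2$. Flag the trial if $|\hat Q|>\tau/8$.

If $\mathcal D\le10^{-4}\tau$, Chebyshev's inequality bounds the flag probability by $2\cdot10^{-4}$. Suppose instead that $\mathcal D^2\ge\tau^2/8$. Hypercontractivity gives $\mathbb EQ^4\le81\mathcal D^4$, and Paley–Zygmund gives $\mathbb P(|Q(u)|\ge\tau/4)\ge1/324$. The flag probability then exceeds $2\cdot10^{-3}$.

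Run $O(\log(1/\delta))$ trials and accept if the flagged fraction is below $10^{-3}$. No query depends on an observation. □

## C Lower bounds

On the unit ball, put $s=\sqrt{1+2/d}$ and $b_0=s-1\in[1/(2d),1/d]$. For a unit vector $\theta$, the dimple loss is

$$F_\theta(x)=\frac1d+\frac{|x|^2}2-D_\theta(x),\qquad D_\theta(x)=\tfrac12(s-|x-\theta|)_+^2 .$$

It is convex, has minimum zero, and satisfies $F_\theta(x)\ge b_0(1-|x|)$ (Bakhtiari et al., 2025; Xu, 2026, Proposition B.1). Let $H_0(x)=b_0+|x|^2/2$.

**Lemma C.1.** *For $\theta$ uniform on the sphere and $|x|\le1$,*

$$\mathbb E_\theta\{F_\theta(x)-H_0(x)\}^2\lesssim d^{-3}\min\{|x|^2,1/d\}.$$

*Proof.* The difference equals $D_\theta(0)-D_\theta(x)$. With $u=\langle\theta,x/|x|\rangle$,

$$(s-|x-\theta|)_+\le(s^2-|x-\theta|^2)_+\le2/d+u^2 .$$

Since $\mathbb Eu^8\lesssim d^{-4}$, this proves the bound $d^{-4}$.

Now let $|x|^2\le1/d$, and put $r=|2\langle\theta,x\rangle-|x|^2|$. Then $|1-|x-\theta||\le r$, so the difference is at most $b_0r+r^2/2$ in absolute value. Finally, $\mathbb Er^2\lesssim|x|^2/d$ and $\mathbb Er^4\lesssim|x|^4/d^2$. □

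*Proof of Theorem 2.3(a).* Let $a=100db\le1$ and $F_0=aH_0$. By soundness, the designated action lies in $S_{5b}(F_0)$, so $|z|\le1/2$. Then $aF_\theta(z)\ge25b$ for every $\theta$. Hence the verifier accepts under $aF_\theta$ with probability at most $\delta$.

The relative entropy from the transcript law under $F_0$ to that under $aF_\theta$ is therefore at least $c\log(1/\delta)$. Its average over $\theta$ is $O(a^2d^{-4})$ times the expected number of queries under $F_0$, by the chain rule and Lemma C.1. □

*Proof of Theorem 2.3(b).* Define

$$F^-_\theta(x)=\tfrac14(1+|x|-2\langle\theta,x\rangle),\qquad F^+_\theta(x)=\max\{F^-_\theta(x),\tfrac14(1+|x|/2)\}.$$

We have $|x|/8\le F_\theta^+(x)-1/4\le3|x|/4$. So the centered ball of radius $4b/3$, with $z=0$, is a $(12,b)$-outline of every $F_\theta^+$. Under $F_\theta^-$, the origin is suboptimal by $1/4>5b$.

The two losses agree unless $\langle\theta,x\rangle>|x|/4$. For fixed $x$ and uniform $\theta$, this has probability at most $e^{-d/32}$. With $n$ nonadaptive queries, the two averaged acceptance probabilities therefore differ by at most $ne^{-d/32}$. They must differ by at least $1/3$. □

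*Proof of Theorem 2.3(c).* We use Theorem 1.1 of Rajaraman and Han (2026). For large $d$ and $\epsilon\le cd^{-1/4}$, it says that any algorithm with fewer than $cd^{5/2}/\epsilon^2$ queries has expected error at least $c\epsilon$ on some 1-Lipschitz convex function $f$ on the unit ball. We turn a verifier with $N\le d^{5/2}/b^2$ queries into such an algorithm. Logarithmically many repetitions keep the total failure probability at $O(b)$.

After estimating and subtracting $f(0)$, assume $|f|\le2$. For $|v|\le3$, define

$$F_v(y,s)=\tfrac12+\tfrac s{10}\{f(y/s)-v\},\qquad F_v(0)=\tfrac12 .$$

This is a loss on the cone. A query to it can be simulated by one query to $f$ and added noise. The origin is optimal if $v\le f^\star$, and is more than $5b$-suboptimal if $v>f^\star+50b$. Binary search with the verifier thus finds $v\in(f^\star+50b,f^\star+101b]$.

Let $F_v'$ be defined with $\max(f,v)$ in place of $f$. The verifier accepts with probability at least $2/3$ under $F_v'$ and at most $1/3$ under $F_v$. The two losses differ by at most $11b$, and only at *good* queries, where $f(y/s)<v$.

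Stop the verifier at its $k$-th good query, where $k=\lfloor c/b^2\rfloor$. By Pinsker's inequality, the two stopped transcripts have total variation distance at most $1/20$. So under $F_v$, the verifier makes at least $k$ good queries with probability at least $2/3-1/3-2/20>1/5$. In particular $N\ge k$.

Run the verifier $O(\log(1/b))$ times, and sample $\widetilde O(N/k)$ queries from each run. With high probability one sampled query is good. Evaluate $f$ at each sampled point $y/s$ to accuracy $b$, and return the best. This uses $\widetilde O(N)$ queries and has expected error $O(b)$. The cited theorem, with $\epsilon$ a large constant multiple of $b$, gives $N=\widetilde\Omega(d^{5/2}/b^2)$. □

## D Regret bounds

*Proof of Theorem 2.4.* Fix a dyadic $b_*\le1/4$, and process the scales $b=1/4,1/8,\dots,b_*$. At scale $b$, the policy holds a point $y$ that was accepted at scale $2b$. Barring a false acceptance, $F(y)\le F^\star+10b$. At the first scale, any point satisfies this bound.

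An *attempt* for class $i$ runs its outlining experiment and then the verifier of Theorem 2.1. These take at most $n=\widetilde O((\Gamma+K^2d^2)/b^2)$ queries, where we may assume $nb^2\ge1$. Pair each query $X_t$ with an additional query at $y$. Abandon the attempt as soon as the cumulative difference between the paired observations exceeds $c_2nb$, for a large constant $c_2$.

For an arbitrary loss, optional stopping gives

$$\mathbb E\sum_t\{F(X_t)-F(y)\}\le c_2nb+O(\sqrt{\log n}),$$

where the last term bounds the overshoot. Adding $2n\{F(y)-F^\star\}$ shows that an attempt has expected regret $O(nb)$. Abandoning attempts cannot increase the probability of a false acceptance.

Now suppose $F\in\mathcal F_i$. The outline is correct with probability at least $3/4$. The outlining experiment has expected regret $O(nb)$, and so does the verifier when the outline is correct. The cumulative difference is at most the accumulated regret plus a Gaussian random walk, whose maximum is $O(\sqrt n)=O(nb)$ in expectation. For large $c_2$, Markov's inequality shows that the attempt ends in acceptance with probability at least $1/2$.

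At each scale, make up to $O(\log(T/b_*))$ attempts for each class. At the first acceptance, replace $y$ by the accepted action and move to the next scale. If no attempt succeeds, switch to a policy within one of the minimax value for the remaining horizon. If all scales succeed, play the last accepted action until time $T$.

Choose $\delta$ so that a false acceptance has total probability at most $1/T$. On $\bigcup_i\mathcal F_i$, a switch also has probability at most $1/T$. Summing over scales gives

$$\mathbb E_FR_T\le\widetilde O(D/b_*)+5b_*T+\mathfrak R_C(T)\,\mathbb P_F(\text{switch}).\tag{14}$$

Reaching the horizon early only removes nonnegative regret. If $D\ge T/16$ the theorem is trivial. Otherwise take $b_*\asymp\sqrt{D/T}$. □

*Proof of Theorem 2.5.* For the upper bound, choose a dyadic $b_*\in[B/(10T),B/(5T)]$. At scale $b\ge b_*$, propose $(x_H,S_{b/2}(H))$ without making queries. If $\|F-H\|_\infty\le b_*/4$, then

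$$S_{b/2}(H)\subseteq S_b(F),\qquad S_{2b}(F)\subseteq S_{5b/2}(H)\subseteq x_H+5\{S_{b/2}(H)-x_H\}.$$

So the proposal is a $(5,b)$-outline. Apply the preceding policy, with $D=O(d^2)$. Equation (14) gives the worst-case bound. When the prediction is accurate, the final action is $x_H$, so the term $5b_*T$ is replaced by $T\{F(x_H)-F^\star\}$.

For the converse, put $a=32dB/T\le1$ and $H=aH_0$. Let

$$B_1=\mathbb E_HR_T=\tfrac a2\,\mathbb E_H\sum_t|X_t|^2 .$$

Let $E$ be the event that $|X_t|\le1/2$ in at least $T/2$ rounds. Under $aF_\theta$, this event forces regret at least $aT/(8d)=4B$. Its probability is therefore at most $1/4$. Under $H$, Markov's inequality gives $\mathbb P_H(E^c)\le16B_1/(aT)$.

If $B_1\ge aT/64=dB/2$, the claim follows from $B^2\ge dT$. Otherwise $\mathbb P_H(E)\ge3/4$. Pinsker's inequality then shows that the relative entropy from the transcript law under $H$ to that under $aF_\theta$ is at least $1/2$, for every $\theta$. By Lemma C.1, its average over $\theta$ is $O(aB_1/d^3)$. Hence $B_1\gtrsim d^3/a\gtrsim d^2T/B$. □
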